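# A Vote More Accurate Than Its Voters: Hard-Margin Kernel Localization with Noiseless Gaussian Signals

Claude

*Autonomous unpublished manuscript*

We show that the kernel-based localization algorithm of Nguyen, Jordan and Sinopoli can be more accurate, by a power of the number of base sensors, than the classifiers from which it is built. The algorithm trains a support vector machine for each of $k^2$ overlapping discs and averages the centers of the discs that claim a sensor. We study its hard-margin form, with a noiseless Gaussian signal of any fixed width as the kernel and a uniform Poisson deployment of $n$ base sensors on average. A classifier for a disc in the interior of the field then has expected error of order $1/n$, up to logarithmic factors. Nevertheless, for a sensor placed at random in a fixed square more than one disc diameter from the edge of the field, the root-mean-square localization error is of order $(1/k+1/n)^{3/2}$. We prove upper and lower bounds that match up to powers of $\log n$. The original analysis, which covers more general models, gives $O(n^{-1/6})$. Our proof rests on a positivity property of the Gaussian kernel conditioned to vanish on a circle, which confines the support vectors to a very thin band.

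Categories and Subject Descriptors: G.3 [**Probability and Statistics**]; I.5.2 [**Pattern Recognition**]: Design Methodology

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Sensor networks, localization, support vector machines, voting, Poisson process

## 1. INTRODUCTION

A position can be recovered from the answers to many yes-or-no questions. When each answer comes from a learned classifier, some answers will be wrong, and the usual analysis asks how much damage they can do together. But errors can also cancel. In this article we ask whether a position assembled from classifiers can converge faster than the classifiers do, even though all of them are trained on the same points.

We study this question for the algorithm of Nguyen et al. [2005]. A square field contains $n$ base sensors of known position and is covered by $k^2$ discs whose centers $c$ form a grid. For each disc, a support vector machine (SVM) learns a function $f_c$ whose sign predicts membership, using signal strength as its kernel. A sensor at an unknown position $x$ reports

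$$\hat x=\frac{\sum_c c\,\mathbb I(f_c(x)>0)}{\sum_c \mathbb I(f_c(x)>0)}. \tag{1}$$

If each classifier errs with probability $\epsilon$, their union bound gives a mean localization error of $O(1/k+k^2\epsilon)$, which is at best $O(\epsilon^{1/3})$. Their estimate of $\epsilon$ makes this $O(n^{-1/6})$ when the training error is zero. They also observe in simulations that discs are easy for the Gaussian kernel, and that support vectors gather near the boundary.

We determine the actual exponent in the noiseless version of their Gaussian signal model. For hard-margin classifiers, uniform Poisson base sensors and a random sensor $X$ away from the edge, Theorem 3.2 gives

$$\frac{1}{\log^7 n}\left(\frac1k+\frac1n\right)^{3/2}\lesssim\big(\mathbb E\|\hat X-X\|^2\big)^{1/2}\lesssim\left(\frac1k+\frac{\log^5 n}{n}\right)^{3/2}.$$

Each interior classifier has expected error at least of order $1/n$, so no bound that adds up the sizes of the individual errors can give this rate.

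The reason for the exponent is geometric. A classifier turns out to depend only on the base sensors within about $1/n$ of its circle. Two circles through $x$ whose directions differ by much more than $1/n$ share almost none of these sensors. The vote therefore behaves like an average of about $n$ independent errors of size $1/n$. The main obstacle to a proof is the first assertion. The Gaussian feature space has infinite dimension, the two classes touch, and distant base sensors could in principle be support vectors.

Averaging the centers of discs goes back at least to the beacon scheme of Bulusu et al. [2000]. Gupta and Ravishankar [2012] bound the resolution of arrangements of discs whose memberships are known exactly. Tran and Nguyen [2008] localize with SVMs for half-planes and bound the localization error through the classification error. Bounds of that kind are also typical of general reductions to binary classification [Langford and Zadrozny 2005]. For a single classifier, Steinwart and Scovel [2007] obtain fast rates with a Gaussian kernel whose width is tuned to the sample size, and Bousquet et al. [2020] prove the optimal $1/n$ rate for hard-margin SVMs in finite dimension. Our single-disc result concerns a fixed width in infinite dimension.

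The closest phenomenon that we know is in stochastic geometry, where the volume of a convex body can be estimated faster than the body itself [Baldin and Reiß 2016]. Our variance upper bound follows the idea that Reitzner [2003] used for random polytopes. The grid term $k^{-3/2}$ comes from the classical Fourier method of Kendall [1948]; see Landi [2003] for Fourier analysis of centroids.

Section 2 analyzes the SVM for one disc. Section 3 analyzes the vote. Section 4 records the consequences for computation, and Section 5 discusses the scope of the result.

## 2. CLASSIFICATION OF A DISC USING THE GAUSSIAN KERNEL

Fix $\sigma>0$ and $0<R<1/4$. Let $\mathcal H$ be the reproducing kernel Hilbert space of

$$K(x,x')=\exp(-\|x-x'\|^2/\sigma),\qquad x,x'\in\mathbb R^2 .$$

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $R$, $\sigma$ and the square $Q$ of Section 3. Throughout, $n$ and $k$ exceed a constant with the same dependence.

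Given distinct points $x_i$ with labels $y_i=\pm1$, the hard-margin SVM returns the unique $f\in\mathcal H$ of least norm with $y_if(x_i)\ge1$ for all $i$. As in Nguyen et al. [2005], there is no separate intercept. The optimality conditions [Schölkopf and Smola 2002] give

$$f=\sum_i\alpha_iy_iK(x_i,\cdot),\qquad \alpha_i\ge0,\qquad \|f\|_{\mathcal H}^2=\sum_i\alpha_i. \tag{2}$$

The support vectors are the points with $\alpha_i>0$, and they satisfy $y_if(x_i)=1$. Adding training points whose constraints $f$ already satisfies does not change the solution.

In this section the disc has radius $R$ and is centered at the origin. Write $\rho(x)=R^2-\|x\|^2$, let $y(x)$ be the sign of $\rho(x)$, and let $d(x)$ be the distance from $x$ to the circle.

### 2.1 The Kernel Conditioned on a Circle

Let $\mathcal H_0$ consist of the functions in $\mathcal H$ that vanish on the circle, and let $K_0$ be its reproducing kernel. The projection of $K(x,\cdot)$ onto $\mathcal H_0$ is a smooth function of $x$ that vanishes on the circle, where $\nabla\rho\neq0$. Hence

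$$K_0(x,x')=\rho(x)\rho(x')G(x,x')$$

for a smooth function $G$. We will determine the sign of $G$.

Put $\kappa=2/\sigma$, $b=\kappa R^2$ and $\gamma(r)=e^{-r^2/\sigma}$. Use polar coordinates $x=(r,\theta)$ and $x'=(s,\theta')$, with $\psi=\theta-\theta'$. Then

$$K(x,x')=\gamma(r)\gamma(s)\sum_{m\in\mathbb Z}I_m(\kappa rs)e^{im\psi},$$

where the modified Bessel functions are

$$I_m(t)=\frac{(t/2)^{|m|}}{|m|!}\sum_{j\ge0}\frac{|m|!}{(|m|+j)!}\,\frac{(t^2/4)^j}{j!}. \tag{3}$$

The last sum lies between $1$ and $e^{t^2/4}$, and its derivative is bounded on compact sets uniformly in $m$. This justifies the termwise operations below.

The space $\mathcal H_0^\perp$ is the closed span of the functions $K(\cdot,x')$ with $x'$ on the circle. Taking Fourier coefficients in $\theta'$ shows that, over the complex numbers, it is spanned by

$$\phi_m(x)=\gamma(r)I_m(\kappa rR)e^{im\theta}.$$

By the reproducing property these functions are orthogonal, with $\|\phi_m\|_{\mathcal H}^2=I_m(b)$. Thus

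$$K_0(x,x')=\gamma(r)\gamma(s)\sum_m\left[I_m(\kappa rs)-\frac{I_m(\kappa rR)I_m(\kappa sR)}{I_m(b)}\right]e^{im\psi}.$$

Let $a=\kappa rR$ and $\lambda_m(t)=tI_m'(t)/I_m(t)$. At $s=R$ the bracket vanishes, and its derivative in $s$ is $R^{-1}I_m(a)(\lambda_m(a)-\lambda_m(b))$. Also $\partial_sK_0=2R(r^2-R^2)G$ there. For $x'$ on the circle we obtain

$$G(x,x')=\frac{\kappa\gamma(r)\gamma(R)}{2R(r+R)}\int_0^1\sum_m I_m(a)\,\lambda_m'\big(b+\tau(a-b)\big)e^{im\psi}\,d\tau . \tag{4}$$

Bessel's equation gives $t\lambda_m'I_m^2=(t^2+m^2)I_m^2-t^2(I_m')^2$. The right side vanishes at zero and has derivative $2tI_m^2$. Therefore

$$\lambda_m'(t)=\frac2t\int_0^t\left(\frac{I_m(z)}{I_m(t)}\right)^2z\,dz. \tag{5}$$

Consider a solution of $\nabla^2\varphi=\varphi$ in a disc of radius $t$. Multiplying the Fourier coefficients of its boundary values by $I_m(z)/I_m(t)$ gives its values at radius $z<t$. By the maximum principle, this operation preserves nonnegativity. Applying it twice to $\sum_mI_m(a)e^{im\psi}=e^{a\cos\psi}\ge e^{-a}$ yields

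$$\sum_m I_m(a)\left(\frac{I_m(z)}{I_m(t)}\right)^2e^{im\psi}\ge e^{-a}\left(\frac{I_0(z)}{I_0(t)}\right)^2 .$$

By (5), the integral in (4) is at least $e^{-a}\int_0^1\lambda_0'(b+\tau(a-b))\,d\tau>0$. This bound extends by continuity to $r=0$ and $r=R$. Together with compactness, it establishes the following.

**PROPOSITION 2.1.** *For every $\sigma>0$, we have $G(x,x')>0$ for all $x\in\mathbb R^2$ and all $x'$ on the circle. Consequently there is $\eta>0$ such that $G(x,x')\asymp1$ and $\|\nabla_xG(x,x')\|\lesssim1$ whenever $\|x\|\le2$ and $d(x')\le\eta$.*

### 2.2 The Learned Boundary

Set $D=\lceil 50\log n/\log\log n\rceil$. Then $e^{O(D)}=n^{o(1)}$ and $D!=n^{50+o(1)}$.

Let $P$ be a finite set whose points all satisfy $d\le\eta$ and $|\rho|\ge n^{-20}$. We say that $P$ *surrounds* an arc $J$ if every subarc of angular length $\ell$ contains the polar angles of two points of $P$ that have opposite labels and lie within distance $v$ of the circle. We use this term in two cases:

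- $J$ is the whole circle, $\ell=1/D$ and $v=n^{-1}\log^2n$.
- $J$ is a quarter circle, $\ell=n^{-1/10}$ and $v=n^{-4/5}$.

The second case will handle discs that stick out of the field.

Suppose that $P$ surrounds $J$, and let $f$ be the SVM trained on $P$. Projecting (2) onto $\mathcal H_0$ gives

$$f=\rho g+u,\qquad g=\sum_i\alpha_i|\rho(x_i)|\,G(\cdot,x_i),\qquad u\in\mathcal H_0^\perp .$$

The coefficients in $g$ are nonnegative because $y_i$ is the sign of $\rho(x_i)$. With $M=\sum_i\alpha_i|\rho(x_i)|$, Proposition 2.1 gives

$$g(x)\asymp M,\qquad\|\nabla g(x)\|\lesssim M\qquad(\|x\|\le2). \tag{6}$$

Thus $\rho g$ has the correct sign throughout this ball. It remains to show that $u$ is small compared with $M$.

We begin by truncating its expansion, using the rapid spectral decay familiar for Gaussian kernels [Belkin 2018]. Since $\|f\|_{\mathcal H}\ge|f(x_i)|\ge1$, Eq. (2) gives

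$$\|u\|_{\mathcal H}\le\|f\|_{\mathcal H}\le\|f\|^2_{\mathcal H}\le n^{20}M .$$

Let $\chi_m$ be the multiple of $\phi_m$ that equals $e^{im\theta}$ on the circle, and write $u=\sum_mu_m\chi_m$. Orthogonality gives $|u_m|\le\|u\|_{\mathcal H}I_m(b)^{1/2}$. By (3), $|\chi_m|+\|\nabla\chi_m\|\le e^{O(|m|+1)}$ on $\|x\|\le2$. On this ball, the terms with $|m|>D$ therefore contribute to $|u|+\|\nabla u\|$ at most

$$n^{20}M\sum_{|m|>D}\frac{e^{O(|m|)}}{\sqrt{|m|!}}\le Mn^{-2}.$$

Let $T(\theta)=\sum_{|m|\le D}u_me^{im\theta}$, a real trigonometric polynomial, and let $B=\max|T|$. Since $|u_m|\le B$ for $|m|\le D$,

$$|u-T|\le Mn^{-2}\ \text{ on the circle},\qquad \|\nabla u\|\le n^{o(1)}B+Mn^{-2}\ \text{ on }\|x\|\le2. \tag{7}$$

Put $B_J=\max_J|T|$. For the whole circle, $B_J=B$. For a quarter circle, Lagrange interpolation at $2D+1$ equally spaced points of $J$ gives $B\le e^{O(D)}B_J$. Bernstein's inequality states that $|T'|\le DB$. In both cases, then, there is a subarc of $J$ of length $\ell$ on which $T$ has one sign and $|T|\ge B_J/2$.

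Choose a point $x_i$ over this subarc, with $d(x_i)\le v$, whose label is opposite to that sign. By (6) and (7),

$$1\le y_if(x_i)\le O(Mv)-B_J/2+v\,n^{o(1)}B_J .$$

Hence $1+B_J\lesssim Mv$. So $1+B\lesssim Mn^{-1}\log^2n$ for the whole circle, and $1+B\le Mn^{-7/10}$ for a quarter circle. In both cases (7) gives $\|\nabla u\|\le Mn^{-1/2}$ on $\|x\|\le2$.

Now integrate $\nabla u$ along a radius and use $|\rho|\ge Rd$. For a constant $\beta>0$,

$$y(x)f(x)\ge\beta Md(x)-B-Mn^{-2}\qquad(\|x\|\le2).$$

Finally, $\nabla f=-2gx+\rho\nabla g+\nabla u$. These estimates prove the next statement.

**PROPOSITION 2.2.** *There is a width $w\asymp n^{-1}\log^2n$, with $w\ge2n^{-1}\log^2n$ and independent of $P$, such that the following hold on $\|x\|\le2$.*

*(a) If $P$ surrounds the whole circle, then $y(x)f(x)>1$ whenever $d(x)\ge w$. Moreover, $\nabla f(x)$ is a positive multiple of $-x+O(n^{-1/2})$ whenever $d(x)\le2w$.*

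*(b) If $P$ surrounds a quarter circle, then $y(x)f(x)>1$ whenever $d(x)\ge n^{-1/2}$.*

## 3. LOCALIZATION BY VOTING

### 3.1 Problem Statement

The field is $\Omega=[0,1]^2$. Let $\mathcal X$ be a Poisson process of intensity $n$ in the plane. The base sensors are the points of $\mathcal X\cap\Omega$; the other points serve only in the proof. The signal between two positions is $K(x,x')$.

Fix a square $Q\subset\Omega$ whose distance from the boundary of $\Omega$ exceeds $2R$. The sensor $X$ to be located is uniform on $Q$ and independent of $\mathcal X$. We wish to determine

$$\mathcal E=\big(\mathbb E\|\hat X-X\|^2\big)^{1/2}.$$

### 3.2 Algorithm Description

Let $h=1/k$ and $\Gamma=h\mathbb Z^2+(h/2,h/2)$. For each $c\in\Gamma\cap\Omega$, label all base sensors by membership in the open disc $C_c$ of radius $R$ about $c$, and let $f_c$ be the hard-margin SVM. The estimate is (1). If no classifier votes for the sensor, any point of $\Omega$ may be returned.

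We next describe these classifiers locally. Let $A_c^v$ be the set of points within distance $v$ of the circle about $c$, and write $A_c=A_c^w$. Note that $x\in A_c$ if and only if $c\in A_x$.

Let $\mathcal G_c$ be the event that $\mathcal X\cap A_c$ surrounds this circle. The requirement $|\rho|\ge n^{-20}$ fails with probability $O(n^{-19})$. For the other requirement, divide the circle into $\lceil4\pi D\rceil$ equal arcs. It suffices that the boxes of depth $n^{-1}\log^2n$ on both sides of each arc be occupied. Each box has expected count $\gtrsim\log n\log\log n$, so

$$\mathbb P(\mathcal G_c)\ge1-n^{-10}.$$

On $\mathcal G_c$, train the SVM on $\mathcal X\cap A_c$ alone, and let $\tilde C_c$ be the set of points within distance $2$ of $c$ at which it is positive. Off $\mathcal G_c$, put $\tilde C_c=C_c$. These regions have three properties.

(L1) The region $\tilde C_c$ is determined by $\mathcal X\cap A_c$, and the construction commutes with rigid motions.

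(L2) In polar coordinates about $c$, it has the form $\{r<r_c(\theta)\}$, where $|r_c-R|\le w$ and $|r_c'|\le1$.

(L3) Suppose that $t=\|c-c'\|\le1/n$, that $\mathcal G_c$ and $\mathcal G_{c'}$ hold, and that $\mathcal X\cap A_c^t$ is empty. Then $\tilde C_c=\tilde C_{c'}$.

Property (L1) holds by construction, and (L2) follows from Proposition 2.2(a). In (L3) the two discs assign the same labels. By Proposition 2.2(a), both local classifiers then equal the SVM trained on $\mathcal X\cap(A_c\cup A_{c'})$.

If $A_c\subset\Omega$ and $\mathcal G_c$ holds, the local classifier satisfies the constraint of every other base sensor. *It is therefore equal to $f_c$.*

For an arbitrary $c\in\Omega$, a quarter of the band $A_c^{1/\sqrt n}$ lies in $\Omega$. By the same box count, the base sensors in this band surround that quarter circle with probability at least $1-n^{-10}$. On this event, Proposition 2.2(b) shows that the SVM trained on them equals $f_c$, and that it is correct at every point of $\Omega$ outside the band.

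By (L1), the probability $\mathbb P(x\in\tilde C_c)$ is a function $p(\|x-c\|)$. By (L3),

$$|p(t)-p(t')|\lesssim n|t-t'|+n^{-10}. \tag{8}$$

For $t$ up to a small multiple of $1/n$, the error probabilities $1-p(R-t)$ and $p(R+t)$ therefore sum to at least $1/2$. Integrating over $t$ gives the lower bound below, and (L2) gives the upper bound.

**PROPOSITION 3.1.** *In the model of Section 3.1, suppose that $A_c\subset\Omega$. With probability at least $1-n^{-10}$, all support vectors of $f_c$ and all points of $\Omega$ that it misclassifies lie in $A_c$. Its expected misclassified area $\epsilon_c$ satisfies*

$$n^{-1}\lesssim\epsilon_c\lesssim n^{-1}\log^2n .$$

### 3.3 Localization Error Analysis

*Reduction to the local regions.* Define

$$V(x)=h^2\sum_{c\in\Gamma}\mathbb I(x\in\tilde C_c),\qquad F(x)=h^2\sum_{c\in\Gamma}(c-x)\,\mathbb I(x\in\tilde C_c),$$

and let $\tilde x=x+F(x)/V(x)$. By (L2), $V=\pi R^2+O(h+w)\asymp1$.

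Fix $x\in Q$, and write the distance from $Q$ to the boundary of $\Omega$ as $2R+3\varepsilon$. If $\|c-x\|\le R+\varepsilon$, then $A_c\subset\Omega$, so the actual and local votes agree on $\mathcal G_c$. For any other center the local vote is negative. If that center lies in $\Omega$, the actual vote is also negative with probability at least $1-n^{-10}$.

The fraction $Z$ of the $k^2$ votes that disagree thus has $\mathbb EZ^2\le\mathbb EZ\le n^{-10}$. Moreover $\|\hat x-\tilde x\|\lesssim Z$. This follows by subtracting the two averages when $Z\le V/2$, and from the boundedness of $\Omega$ otherwise. Replacing $\hat x$ by $\tilde x$ therefore changes $\mathcal E$ by $O(n^{-5})$.

The law of $F(x)$ depends only on $x$ modulo $h\mathbb Z^2$. Up to constant factors, averaging $\mathbb E\|F(x)\|^2$ over $Q$ is the same as averaging over one grid cell. From now on we put the sensor at the origin and take $\Gamma=\zeta+h\mathbb Z^2$, with $\zeta$ uniform on a cell and independent of $\mathcal X$.

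Let $\|S\|_*^2=\mathbb E\operatorname{Var}(S\mid\zeta)$, which defines a seminorm. With $\bar F=\mathbb E(F(0)\mid\zeta)$, we need to estimate

$$\mathbb E\|F(0)\|^2=\mathbb E\|\bar F\|^2+\|F_1(0)\|_*^2+\|F_2(0)\|_*^2 . \tag{9}$$

*The effect of the grid.* Let $\varrho$ have the law of $r_c(\theta)$, which depends on neither $c$ nor $\theta$. Then $p(t)=\mathbb P(\varrho>t)$ and $\bar F=h^2\sum_cc\,p(\|c\|)$. For $\xi\ne0$,

$$\int_{\|c\|<r}c\,e^{-i\xi\cdot c}\,dc=-2\pi i\,r^2J_2(r\|\xi\|)\frac{\xi}{\|\xi\|^2},$$

where $J_2$ is the Bessel function. The integral is zero for $\xi=0$. Parseval's identity in $\zeta$ and the bound $|J_2(t)|\lesssim t^{-1/2}$ give

$$\mathbb E\|\bar F\|^2=4\pi^2\sum_{\xi\in(2\pi/h)\mathbb Z^2\setminus\{0\}}\frac{\big(\mathbb E\,\varrho^2J_2(\varrho\|\xi\|)\big)^2}{\|\xi\|^2}\lesssim h^3. \tag{10}$$

For a lower bound we keep one frequency and its double, as in Parnovski and Sobolev [2001]. The large-argument expansion of $J_2$ gives

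$$\varrho^2J_2(\varrho t)=-\sqrt{\frac{2R^3}{\pi t}}\,\big[\cos(Rt-\pi/4)+O(wt+1/t)\big].$$

The periodic functions $\cos(s-\pi/4)$ and $\cos(2s-\pi/4)$ have no common zero. Taking $t=2\pi/h$ and $t=4\pi/h$, we find a constant $\beta_1$ such that

$$\mathbb E\|\bar F\|^2\gtrsim h^3\qquad\text{if }h\ge\beta_1w. \tag{11}$$

*The overlap of two bands.* Define

$$q(t)=\frac{\mathbb I(t\le3R)}{(t+w)\sqrt{|2R-t|+w}}.$$

Writing $|\cdot|$ for area, we claim that

$$|A_x^v\cap A_z^v|\lesssim v^2q(\|x-z\|)\qquad(w\le v\le R/2). \tag{12}$$

Let $t=\|x-z\|$. Project a point of the intersection radially onto the circle about $x$, and measure its angle $\theta$ from the direction of $z$. The projected point lies within $2v$ of the circle about $z$. The law of cosines then gives $|\cos\theta-t/(2R)|\le3v/t$. These angles have measure $O(v/(t+v))$ when $t\le R$, and $O(v/\sqrt{|2R-t|+v})$ when $R\le t\le3R$. The intersection is empty for $t>3R$. Multiplying by the radial width proves (12).

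Placing a grid cell around each grid point in the intersection also gives, when $v\ge w$ and $v+h\le R/2$,

$$h^2\,\#(\Gamma\cap A_x^v\cap A_z^v)\lesssim(v+h)^2q(\|x-z\|). \tag{13}$$

*An upper bound on the variance.* The Poincaré inequality for a Poisson process [Last and Penrose 2017, Theorem 18.7] states that every square-integrable functional $S$ satisfies

$$\operatorname{Var}S\le n\int\mathbb E\big(S(\mathcal X\cup\{z\})-S(\mathcal X)\big)^2dz .$$

Apply it, given $\zeta$, to $S=h^2\sum_ca_c\mathbb I(x\in\tilde C_c)$, where the weights are deterministic and $|a_c|\le a$ on $A_x$.

By (L1) and (L2), adding a point $z$ can change the vote of $c$ only if $c\in A_x\cap A_z$. It therefore changes $S$ by at most $a\nu(z)$, where $\nu(z)=h^2\#(\Gamma\cap A_x\cap A_z)$. The mean of $\nu(z)$ over $\zeta$ is $|A_x\cap A_z|$. Bounding one factor of $\nu(z)^2$ by (13) and the mean of the other by (12), we get

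$$\|S\|_*^2\lesssim a^2nw^2(w+h)^2\int_0^{3R}q(t)^2\,t\,dt\lesssim a^2\,\frac{\log^5n}{n}\,(w+h)^2. \tag{14}$$

Equations (9), (10) and (14) give

$$\mathbb E\|F(0)\|^2\lesssim(h+n^{-1}\log^5n)^3. \tag{15}$$

*A lower bound on the variance.* In view of (11), assume that $h\le\beta_1w$. We must rule out further cancellation between the classifiers. To do so we compare two very close sensor positions, for which the changes of vote contribute with a common sign. We can then keep the near-diagonal terms of a nonnegative double sum, as is done in discrepancy theory [Montgomery 1994].

Let $x'=(\delta,0)$, where $n^{-2}\le\delta\le n^{-1}$. For $c=(c_1,c_2)$, put

$$Y_c=c_1\,\mathbb I(|c_1|>n^{-1/3})\big[\mathbb I(x'\in\tilde C_c)-\mathbb I(0\in\tilde C_c)\big],\qquad \Delta=h^2\sum_{c\in\Gamma}Y_c .$$

If the two votes differ, the segment from $0$ to $x'$ lies in $A_c^{2w}$. When $|c_1|>n^{-1/3}$, Proposition 2.2(a) shows that the derivative of the classifier along this segment has the sign of $c_1$. Off $\mathcal G_c$, the same is true of $R^2-\|x-c\|^2$. Together with (8), this gives

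$$0\le Y_c\le1,\qquad\mathbb EY_c\lesssim n\delta\,\mathbb I(c\in A_0^{2w}). \tag{16}$$

The difference $F_1(x')-F_1(0)-\Delta$ consists of $-\delta V(x')$ and two sums over the centers with $|c_1|\le n^{-1/3}$. Each is covered by (14) with $a=n^{-1/3}$. Translation invariance gives $\|F_1(x')\|_*=\|F_1(0)\|_*$, so

$$\|\Delta\|_*\le2\|F_1(0)\|_*+n^{-11/6+o(1)}. \tag{17}$$

Let $H_{cc'}$ be the indicator that $A_c\cap A_{c'}$ contains a point of $\mathcal X$. Given $H_{cc'}=0$, the variables $Y_c$ and $Y_{c'}$ are independent, by (L1). As they are nonnegative,

$$\mathbb E[Y_cY_{c'}(1-H_{cc'})]\ge\mathbb E[Y_c(1-H_{cc'})]\;\mathbb E[Y_{c'}(1-H_{cc'})].$$

Consequently,

$$\operatorname{Cov}(Y_c,Y_{c'})\ge\mathbb E[Y_cY_{c'}H_{cc'}]-\mathbb E[Y_cH_{cc'}]\,\mathbb EY_{c'}-\mathbb EY_c\,\mathbb E[Y_{c'}H_{cc'}].$$

Summing over pairs of centers and averaging over $\zeta$ gives $\|\Delta\|_*^2\ge\Sigma_+-2\Sigma_-$, where

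$$\Sigma_+=\int h^2\!\!\sum_{c'\in c+h\mathbb Z^2}\!\!\mathbb E[Y_cY_{c'}H_{cc'}]\,dc,\qquad
\Sigma_-=\int h^2\!\!\sum_{c'\in c+h\mathbb Z^2}\!\!\mathbb E[Y_cH_{cc'}]\,\mathbb EY_{c'}\,dc .$$

We will bound $\Sigma_+$ below by a multiple of $\delta$, and $\Sigma_-$ above by a multiple of $\delta^2$.

Let $W$ be the set of points $x$ for which exactly one of $x$ and $x+x'$ belongs to $\tilde C_0$. Under translation by $-c$, the event that $\tilde C_c$ separates $0$ from $x'$ becomes the event $-c\in W$. By (L2),

$$W\subset\{|r-r_0(\theta)|\le O(\delta)\},\qquad |W\cap\{x_1\ge R/2\}|\gtrsim\delta. \tag{18}$$

For the second assertion, consider a horizontal line with $|x_2|\le R/2$. The indicator of $\tilde C_0$ falls from $1$ to $0$ between $x_1=0.6R$ and $x_1=2R$. Its increment over a step $\delta$ therefore has integral $-\delta$ over $x_1\ge R/2$.

In $\Sigma_+$, keep only the terms with $|c_1|\ge R/2$ and $\|c'-c\|\le1/n$. Counting $c$ itself, the number of such $c'$ is $\gtrsim(nh)^{-2}$. Let $\mathcal B_c$ be the event that $\mathcal G_c$ holds and $\mathcal X\cap A_c^{1/n}$ is empty. Its probability is at least $e^{-4\pi R}-n^{-10}$.

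On $\mathcal B_c\cap\mathcal G_{c'}$ the two regions coincide, by (L3). Also $H_{cc'}=1$, because $\mathcal G_c$ supplies a point within $w/2$ of the circle about $c$. On this event, $Y_cY_{c'}H_{cc'}\gtrsim1$ whenever $\tilde C_c$ separates $0$ from $x'$. Translating by $-c$ and using (18), we obtain

$$\Sigma_+\gtrsim n^{-2}\Big(\mathbb E\big[\mathbb I(\mathcal B_0)\,|W\cap\{x_1\ge R/2\}|\big]-O(n^{-10})\Big)\gtrsim\delta n^{-2}. \tag{19}$$

In $\Sigma_-$, bound $H_{cc'}$ by the number of points $z\in\mathcal X\cap A_c$ with $c'\in A_z$. By (13) and (16),

$$h^2\sum_{c'}H_{cc'}\,\mathbb EY_{c'}\lesssim n\delta w^2\sum_{z\in\mathcal X\cap A_c}q(\|z\|).$$

Multiply by $Y_c$, take expectations, translate by $-c$ and integrate. The result is

$$\Sigma_-\lesssim n\delta w^2\;\mathbb E\sum_{z\in\mathcal X\cap A_0}\int_Wq(\|z-x\|)\,dx .$$

Here $z$ and $x$ both lie within $2w$ of the circle about the origin. If $\psi\in[0,\pi]$ is the angle between them, then $\|z-x\|=2R\sin(\psi/2)+O(w)$. Hence

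$$q(\|z-x\|)\lesssim\frac1{(\psi+w)(\pi-\psi+\sqrt w)} .$$

By (18), the integral over $W$ is $O(\delta\log n)$ for every realization and every $z\in A_0$. The expected number of points $z$ is $O(nw)$. Therefore

$$\Sigma_-\lesssim\delta^2n^2w^3\log n\lesssim\delta^2n^{-1}\log^7n. \tag{20}$$

Take $\delta$ to be a sufficiently small constant multiple of $1/(n\log^7n)$. Then (19) and (20) give $\|\Delta\|_*^2\gtrsim n^{-3}\log^{-7}n$. By (17), the same bound holds for $\|F_1(0)\|_*^2$. Since $h+1/n\lesssim n^{-1}\log^2n$ in the present case,

$$\mathbb E\|F(0)\|^2\gtrsim(h+1/n)^3\log^{-13}n .$$

Combining this with (11), (15) and the initial reduction completes the proof of our main result.

**THEOREM 3.2.** *Fix $\sigma>0$, a radius $0<R<1/4$, and a square $Q\subset[0,1]^2$ at distance more than $2R$ from the boundary. Let the base sensors form a Poisson process of intensity $n$ on $[0,1]^2$, and let $X$ be independent of them and uniform on $Q$. Use hard-margin SVMs with the noiseless Gaussian kernel for the $k^2$ discs. Then, for all sufficiently large $n$ and $k$, the estimate (1) satisfies*

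$$\frac1{\log^7n}\left(\frac1k+\frac1n\right)^{3/2}\lesssim\mathcal E\lesssim\left(\frac1k+\frac{\log^5n}{n}\right)^{3/2}.$$

*If in addition $k\le n/\log^5n$, then $\mathcal E\asymp k^{-3/2}$.*

Three conclusions follow for this model.

(1) For $k\ge n$, the localization error is $n^{-3/2+o(1)}$, while each interior classifier has error $\epsilon=n^{-1+o(1)}$. The union bound gives $\epsilon^{1/3}$; the true relation is $\epsilon^{3/2+o(1)}$.

(2) For $k\le n/\log^5n$, learning costs only a constant factor. Indeed, (10) and (11) with $\varrho=R$ show that perfect knowledge of every disc membership also gives an error of order $k^{-3/2}$.

(3) Up to logarithmic factors, there is no statistical penalty for using too many discs. The error falls until $k$ is about $n$ and then levels off.

## 4. SUPPORT VECTORS AND COMPUTATIONAL COST

The band $A_c$ contains $O(nw)$ base sensors on average. By Proposition 3.1, the classifier for an interior disc therefore has $O(\log^2n)$ support vectors in expectation. This confirms, in our model, the observation of Nguyen et al. [2005] about their location. It also bounds the number of signal readings needed to evaluate one such vote.

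The classifier can be trained on the band alone. One then checks the constraints of the remaining base sensors, and retrains on all of them only if a check fails. For an interior disc this happens with probability at most $n^{-10}$.

Finally, the circles of radius $R$ about $N\ge1$ base sensors divide the plane into at most $N^2-N+2$ faces. Centers in the same face produce the same labels. Thus there are only $O(n^2)$ distinct training problems on average, however large $k$ is. Theorem 3.2 shows that a grid of about $n^2$ discs is both sufficient and, up to logarithmic factors, necessary to reach the limiting accuracy.

## 5. DISCUSSION

We have determined the convergence exponent of localization by voting in a model where the classifiers can be analyzed precisely. Positivity of the conditioned kernel makes each classifier depend on a thin band. Different bands overlap little, which makes the variance of the vote small. Rotational symmetry removes the bias apart from the grid term, since a tendency to shrink or enlarge all discs does not move the average of their centers.

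The theorem describes this algorithm and is not a minimax statement. An observer who knew the noiseless signal law could recover distances and locate the sensor exactly. The bound of Nguyen et al. [2005] also applies in settings that ours does not. We have not treated signal noise, a fixed soft-margin penalty, their second- and third-tier kernels, or sensors near the edge. Our estimates are asymptotic, and we have not optimized the powers of the logarithm.

Two extensions seem natural. With a nonuniform density of base sensors, rotational symmetry is lost, and the bias would have to be controlled through the symmetric treatment of the two labels by the SVM. With discs of many radii, a two-parameter family of circles passes through each sensor. We do not know whether voting over that larger family raises the exponent above $3/2$.

## REFERENCES

Baldin, N. and Reiß, M. 2016. Unbiased estimation of the volume of a convex body. *Stochastic Process. Appl. 126*, 3716–3732.

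Belkin, M. 2018. Approximation beats concentration? An approximation view on inference with smooth radial kernels. In *Conference on Learning Theory*.

Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. 2020. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*.

Bulusu, N., Heidemann, J., and Estrin, D. 2000. GPS-less low-cost outdoor localization for very small devices. *IEEE Personal Comm. 7*, 5, 28–34.

Gupta, S. and Ravishankar, C. 2012. Lower bounds for arrangement-based range-free localization in sensor networks. arXiv:1203.1042.

Kendall, D. G. 1948. On the number of lattice points inside a random oval. *Quart. J. Math. 19*, 1–26.

Landi, G. 2003. Properties of the center of gravity as an algorithm for position measurements: Two-dimensional geometry. *Nucl. Instrum. Methods A 497*. Also arXiv:2103.03449.

Langford, J. and Zadrozny, B. 2005. Estimating class membership probabilities using classifier learners. In *Artificial Intelligence and Statistics*.

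Last, G. and Penrose, M. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

Montgomery, H. L. 1994. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

Nguyen, X., Jordan, M. I., and Sinopoli, B. 2005. A kernel-based learning approach to ad hoc sensor network localization. *ACM Trans. Sensor Netw. 1*, 134–152.

Parnovski, L. and Sobolev, A. V. 2001. On the Bethe–Sommerfeld conjecture for the polyharmonic operator. *Duke Math. J. 107*, 209–238.

Reitzner, M. 2003. Random polytopes and the Efron–Stein jackknife inequality. *Ann. Probab. 31*, 2136–2166.

Schölkopf, B. and Smola, A. 2002. *Learning with Kernels*. MIT Press.

Steinwart, I. and Scovel, C. 2007. Fast rates for support vector machines using Gaussian kernels. *Ann. Statist. 35*, 575–607.

Tran, D. A. and Nguyen, T. 2008. Localization in wireless sensor networks based on support vector machines. *IEEE Trans. Parallel Distrib. Syst. 19*, 981–994.
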